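\documentclass[runningheads, envcountsame, a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}[1]{\textrm{\bf E}\left[#1\right]}
\renewcommand{\Pr}[1]{\textrm{\bf Pr}\left[#1\right]}
\newcommand{\bq}{\mathbf q}
\newcommand{\bx}{\mathbf x}

\begin{document}

\title{A Matching Argument for Wedge Sampling in Maximum Inner Product Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Matching Argument for Wedge Sampling}
\institute{}
\maketitle

\begin{abstract}
Wedge sampling answers maximum inner product search (MIPS) queries by
drawing random points and ranking them by their number of occurrences.
Lorenzen and Pham bounded the number of samples that suffices to rank all
large inner products above all small ones.
This note gives a simpler proof of their theorem, with the same constant and
the same success probability.
We match the occurrences of one point with those of another, and thereby
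bound the chance of misranking them by the chance that a second sampler
never draws a blank.
The proof uses no expectation or tail inequality and has no parameter to
optimize.

\keywords{Maximum Inner Product Search \and Sampling}
\end{abstract}

\section{Introduction}

In maximum inner product search (MIPS), we are given points
$\bx_1, \ldots, \bx_n \in \mathbb{R}^d$ and a query $\bq \in \mathbb{R}^d$,
and we look for the points with the largest values $z_i = \bx_i \cdot \bq$.
A recommender system, for example, solves this problem when it selects items
for a user, and it often has no time to compute all $n$ values.

On non-negative inputs, the wedge sampling of Cohen and Lewis~\cite{Wedge}
draws the index $i$ with probability $p_i = z_i/z$, where $z = \sum_i z_i$,
without computing the individual inner products.
The indexes drawn most often become the candidates.
The main theorem of Lorenzen and Pham~\cite[Theorem~1]{LP} says that
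$S \geq 3z\ln n/(\sqrt{\tau_1} - \sqrt{\tau_2})^2$ samples separate the
values $z_i \geq \tau_1$ from the values $z_i \leq \tau_2$ with probability
at least $1 - 1/n$.
In their proof, the squared difference of square roots comes out of
minimizing an exponential moment.
This leads to our question:

\medskip
{\em Can we read this sample bound directly from the sampled sequences,
without computing any moment?}

\subsection{Prior art on comparing two counters}

Let $N_i$ be the number of times $i$ is drawn.
The difficulty of the theorem lies in the inequality
\begin{equation}\label{eq:pair}
\Pr{N_b \geq N_a} \leq \left(1 - (\sqrt{p_a} - \sqrt{p_b})^2\right)^S
\qquad \text{for } p_a > p_b \enspace .
\end{equation}
We know of three earlier routes to it.

The first is Chernoff's method~\cite{Chernoff}.
Lorenzen and Pham write $N_b - N_a$ as a sum of independent variables and
apply Markov's inequality to $e^{\lambda(N_b - N_a)}$.
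They then factor the expectation, evaluate one factor, and minimize over
$\lambda$.
Nguyen et al.~\cite[Proposition~A.1]{Nguyen} take the same route to analyze
majority voting.

The second is conditioning.
Byrne et al.~\cite[Lemma~10]{Byrne} treat the case in which all outcomes but
one are equally likely.
They condition on $N_a + N_b$, bound the resulting binomial tail, and remove
the conditioning with the binomial theorem.

The third, and the closest to ours, is the classical Bhattacharyya bound for
deciding between two hypotheses~\cite{Gallager,Kailath}.
Let $P$ be the distribution of the sampled sequence, and let $P'$ be its
distribution when $p_a$ and $p_b$ are exchanged.
One checks that $P(w) \leq P'(w)$ on each sequence $w$ with $N_b \geq N_a$,
and deduces $P(w) \leq \sqrt{P(w)P'(w)}$.
One then sums these square roots over all sequences, factors the sum, and
evaluates one factor.

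\subsection{Our contribution}

We give a self-contained analysis in which the only probability to be
evaluated is that of missing one outcome in $S$ independent draws.
\begin{enumerate}
\item We prove the theorem of~\cite{LP} at full strength by a matching
argument.
The quantity $(\sqrt{p_a} - \sqrt{p_b})^2$ appears as the probability left
over when both $p_a$ and $p_b$ are replaced by $\sqrt{p_a p_b}$.
\item We observe that the same matching covers all larger sample sizes at
once, so the budget need not be fixed in advance.
\end{enumerate}

Neither the theorem nor Inequality~(\ref{eq:pair}) is new, and we borrow two
ideas.
The geometric mean comes from the Bhattacharyya bound, and it is also the
classical way to symmetrize a biased random walk.
Comparing two distributions outcome by outcome is the standard change of
measure, which is used for tail bounds in Chen's likelihood ratio
method~\cite{Chen} and in encoding
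arguments~\cite{Encoding},~\cite[Section~3.4]{Mulzer}.
Our part is to arrange these ideas around a blank outcome and a matching,
which replace the calculations above.

\section{Notation and Preliminaries}

As in~\cite[Theorem~1]{LP}, all coordinates $x_{ij}$ and $q_j$ are
non-negative.
We assume $z > 0$, since otherwise there is nothing to sample.
We write $[n] = \{1, \ldots, n\}$ and $c_j = \sum_i x_{ij}$, so that
$z = \sum_j q_j c_j$.

\textbf{Wedge sampling:}
One draw picks a dimension $j$ with probability $q_j c_j/z$, and then an
index $i$ with probability $x_{ij}/c_j$.
It therefore returns $i$ with probability
\begin{align*}
p_i = \sum_{j:\, c_j > 0} \frac{q_j c_j}{z} \cdot \frac{x_{ij}}{c_j}
    = \frac{z_i}{z} \enspace .
\end{align*}
The algorithm makes $S$ independent draws, and the \emph{counter} $N_i$
records how many of them return $i$.

\section{Wedge Sampling for Top-$k$ MIPS}

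We first prove the sample bound and compare the argument with the earlier
ones.
We then apply it to budgets that are not fixed in advance.

\subsection{Analysis by Matching}

\begin{theorem}[Lorenzen and Pham~\cite{LP}]\label{thm:main}
Let $\tau_1 > \tau_2 > 0$, and let wedge sampling make
$S \geq \frac{3z\ln n}{(\sqrt{\tau_1} - \sqrt{\tau_2})^2}$ draws.
Then, with probability at least $1 - \frac{1}{n}$, we have $N_a > N_b$
simultaneously for all $a, b \in [n]$ with $\bx_a \cdot \bq \geq \tau_1$ and
$\bx_b \cdot \bq \leq \tau_2$.
\end{theorem}

\begin{proof}
Fix such a pair $a, b$.
Call a sequence over $[n]$ \emph{bad} if it contains $b$ at least as often
as $a$.
We compare wedge with a \emph{balanced} sampler, whose draws are also
independent.
It returns each of $a$ and $b$ with probability $g = \sqrt{p_a p_b}$, any
other index $i$ with probability $p_i$, and a \emph{blank} with the
remaining probability
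\begin{align*}
\delta = p_a + p_b - 2g = (\sqrt{p_a} - \sqrt{p_b})^2
\geq \frac{(\sqrt{\tau_1} - \sqrt{\tau_2})^2}{z}
\geq \frac{3\ln n}{S} \enspace .
\end{align*}

Take a bad sequence and match every $a$ in it with its own $b$.
The probability of the sequence is a product with one factor per entry.
When we switch from wedge to the balanced sampler, each matched pair keeps
its contribution $p_a p_b = g^2$, each unmatched $b$ goes from $p_b$ to
$g \geq p_b$, and nothing else changes.
So every bad sequence is at least as likely under the balanced sampler.
Since bad sequences contain no blank, over $S$ draws we have
\begin{align*}
\Pr{\text{wedge draws a bad sequence}}
&\leq \Pr{\text{balanced draws no blank}} \\
&= (1 - \delta)^S \leq e^{-\delta S} \leq n^{-3} \enspace .
\end{align*}
There are at most $n^2$ pairs $a, b$, so the probability that some pair fails
is at most $1/n$. \qed
\end{proof}

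\textbf{Comparison to earlier proofs:}
When $p_b > 0$, the balanced sampler gives a blank-free sequence $w$ the
probability
\begin{align*}
\sqrt{P(w)P'(w)} = P(w)\, e^{\lambda(N_b - N_a)}
\qquad \text{with } \lambda = \ln\sqrt{p_a/p_b} \enspace .
\end{align*}
The Chernoff and Bhattacharyya proofs thus rest on the same weights as ours,
which is why all three reach the same bound.
Those proofs first derive the weights, through Markov's inequality and a
choice of $\lambda$, or through the exchanged distribution and a square root.
They must then add the weights up by factoring an expectation or a sum over
sequences.
Here the matching replaces the first stage.
The second stage is immediate, because the weights are probabilities from the
start and their total is the chance of drawing no blank.

\textbf{Zero inner products:}
The theorem allows $p_b = 0$.
The value of $\lambda$ above is then undefined, so the proof in~\cite{LP}
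needs a limit or a separate easy case.
The matching never divides by $p_b$ and covers this case as written.

\subsection{Budgets Not Fixed in Advance}

A query may keep sampling until its time runs out, in which case the number
of draws can depend on the draws themselves.
The following extension handles this situation.
It can also be obtained from a maximal inequality for martingales, but the
matching gives it directly.

\begin{corollary}
Let $\tau_1$, $\tau_2$ and $S$ be as in Theorem~\ref{thm:main}, and let wedge
sampling run indefinitely.
With probability at least $1 - \frac{1}{n}$, the conclusion of
Theorem~\ref{thm:main} holds after $t$ draws for all $t \geq S$
simultaneously.
\end{corollary}

\begin{proof}
Fix $a, b$ as before.
Let $W$ be the set of finite bad sequences of length at least $S$ that have
no shorter bad prefix of length at least $S$.
The pair fails at some time $t \geq S$ exactly when the output of wedge
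begins with a member of $W$.
No member of $W$ is a prefix of another, so for either sampler the events
``the output begins with $w$'', $w \in W$, are disjoint.

The matching applies to sequences of any length, so each of these events is
at least as likely under the balanced sampler.
Each of them also implies that the first $S$ draws contain no blank.
Their total probability is therefore at most $(1 - \delta)^S \leq n^{-3}$,
and we sum over the pairs as before. \qed
\end{proof}

\section{Conclusions}

We have reproved the sample bound of Lorenzen and Pham from one observation:
replacing two sampling probabilities by their geometric mean makes no bad
sequence less likely, yet frees probability $(\sqrt{p_a} - \sqrt{p_b})^2$ in
every draw.
This observation gives the theorem with its original constant, and it gives
the same guarantee for all larger budgets at once.

\end{document}
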